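\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator*{\esssup}{ess\,sup}
\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}
\title{Exact tracking of relaxed trajectories of fractional delay differential equations: two control values versus three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Proofs of the maximum principle for fractional delay equations use ordinary controls to imitate relaxed ones up to a small error. We ask whether the error can vanish on a set of times of positive measure. We study scalar control-affine Caputo equations of order $0<\alpha<1$ with Lipschitz data, a positive control coefficient and controls in $[0,1]$. A bang-bang trajectory meets the trajectory of an interior control only on a null set, provided that this control and the control coefficient along its trajectory are analytic, and that the delay is absent or has not yet begun to act. In contrast, three control values suffice to follow the trajectory of any continuous interior control exactly on a set of positive measure. With $N+1$ equally spaced values it can be followed outside a set of measure $O(N^{-p})$, for every $p<(1-\alpha)/(1+\alpha)$. For the fractional integrator, a delay in the observed quantity can replace the third value. The bang-bang result follows from a theorem on unique continuation from sets of positive measure which needs only a one-sided fractional differential inequality.
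\end{abstract}
\end{frontmatter}

\section{INTRODUCTION}

Fast switching between admissible control values imitates any convex combination of them. This is the basis of relaxation and of the method of spike variations. For weakly singular kernels it takes the following form: if $0<\alpha,\delta<1$ and $\varphi\in L^q(0,T)$ with $q>1/\alpha$, then
\begin{equation}\label{LY}
\inf_{|E|=\delta T}\ \sup_{t\in[0,T]}\bigg|\int_0^t\Big(\frac1\delta 1_E(s)-1\Big)\frac{\varphi(s)}{(t-s)^{1-\alpha}}\,ds\bigg|=0 .
\end{equation}
This is a case of a lemma of Lin and Yong \cite{LY}. Gasimov, Asadzade and Mahmudov \cite[Lemma 2.2]{GAM} base on it their maximum principle for problems in which both the state equation and the running cost contain a delay.

This article asks how often the imitation can be exact. Can the integral in \eqref{LY} vanish on a set of times of positive measure? More generally, consider the scalar control-affine case of the state equation of \cite{GAM}:
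\begin{equation}\label{state}
\begin{cases}
{}^C\!D^\alpha y(t)=f_0(t,y(t),y(t-h))+u(t)f_1(t,y(t),y(t-h)),& \text{a.e. } t\in[0,T],\\
y(t)=0,& -h\le t\le 0,
\end{cases}
\end{equation}
where $h>0$, the functions $f_0,f_1$ are continuous and Lipschitz in the state variables, and $f_1>0$. Let $\bar u:[0,T]\to(0,1)$ be a continuous relaxed control with state $\bar y$. If $u$ takes only finitely many prescribed values in $[0,1]$, how large can the set $\{y=\bar y\}$ be?

For $\alpha=1$ and no delay the answer is immediate. We have $y'=\bar y'$, hence $u=\bar u$, almost everywhere on this set. So the set is null whenever $\bar u$ avoids the prescribed values, however many there are. A fractional derivative is not local, and the answer is different.

\begin{itemize}
\item \emph{Two values.} If $\varphi\not\equiv0$ is real analytic, the integral in \eqref{LY} is nonzero almost everywhere, for every measurable $E$ (Corollary \ref{cor}). If $\bar u$ and $f_1(t,\bar y(t),\bar y(t-h))$ are analytic, every $\{0,1\}$-valued control gives $y\ne\bar y$ almost everywhere until the delay begins to act (Theorem \ref{two}). Example \ref{sharp} shows that the last restriction cannot be dropped.
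\item \emph{Three values.} With any third value between $0$ and $1$, the set $\{y=\bar y\}$ can have positive measure. With the values $0,1/N,\dots,1$, its complement can have measure $O(N^{-p})$ for any $p<\frac{1-\alpha}{1+\alpha}$, and in general it cannot have measure $o(N^{-1/(1+\alpha)})$ (Theorem \ref{three}).
\item \emph{Two values and a delay.} For ${}^C\!D^\alpha y=u$, constant $\bar u$ and $h<T$, a bang-bang control can reproduce the quantity $\bar y(t)+\bar y(t-h)$ on a set of positive measure (Theorem \ref{delay}).
\end{itemize}

The main tool for two values is Theorem \ref{ucp}. It implies that if ${}^C\!D^\alpha e\ge-L|e|$ on an interval, $e(0)=0$, and $e={}^C\!D^\alpha e=0$ on a subset of positive measure of that interval, then $e$ vanishes up to the essential supremum of the subset. The derivative is only assumed to be integrable.

Relaxed controls for fractional systems are studied in \cite{Gom,RS}, among others. The work closest to ours, however, is in potential theory. M. Riesz \cite{Riesz} showed that a nonzero density and its Riesz potential cannot both vanish on an open set. On the line, Havin \cite{Havin} extended this to sets of positive length, for densities that are H\"older continuous with exponent greater than $1-\alpha$ near the set. Beliaev and Havin \cite{BH} gave a continuous counterexample by the correction method of Bourgain and Wolff \cite{BW}, and Izyurov \cite{Iz} gave a H\"older continuous one. Our constructions adapt that method. The new requirements are a fixed finite set of values at almost every time, a nonlinear delay equation, and a bound on the exceptional set.

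For the fractional Laplacian, unique continuation from sets of positive measure is known for solutions of Schr\"odinger equations \cite{FF,GRSU}; see \cite{Pr} for recent work on continuation from a point. There the equation bounds the fractional derivative on both sides by the function. Theorem \ref{ucp} concerns the Caputo derivative and shows that, for this operator, a bound on one side can replace both the equation and Havin's smoothness assumption.

\section{Preliminaries}

Throughout, $0<\alpha<1$ and $|E|$ is the Lebesgue measure of $E$. We write $A\asymp B$ if $A/B$ lies between two positive constants. Functions on $(0,T)$ are extended by zero to negative times. We put $\kappa(x)=x^{\alpha-1}/\Gamma(\alpha)$ for $x>0$ and $\kappa(x)=0$ for $x\le0$.

\begin{definition}(\cite{SKM})
For $v\in L^1(0,T)$, the fractional integral $I^\alpha v=\kappa*v$ is defined at the points where the convolution converges absolutely, hence almost everywhere. The Caputo equation $D^\alpha e=v$ with zero initial value means $e=I^\alpha v$.
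\end{definition}

For a smooth function $\psi$ on $\mathbb R$ which is periodic or has compact support, we use the Marchaud formula
\begin{equation}\label{mar}
D^\alpha\psi(t)=\frac{\alpha}{\Gamma(1-\alpha)}\int_0^\infty\frac{\psi(t)-\psi(t-r)}{r^{1+\alpha}}\,dr .
\end{equation}
The two meanings agree on $C_c^\infty(0,T)$. On $1$-periodic functions, \eqref{mar} is the Fourier multiplier $(2\pi ij)^\alpha$. Thus every smooth periodic function of mean zero equals $D^\alpha\psi$ for a smooth periodic $\psi$.

\begin{lemma}[{\cite[\S6]{SKM}}]\label{trunc}
Let $\nu\in L^1(0,T)$, $z=I^\alpha\nu$ and $I^\alpha|\nu|(t)<\infty$. For $\sigma>0$,
\[
M_\sigma(t):=\int_\sigma^\infty\frac{z(t)-z(t-r)}{r^{1+\alpha}}\,dr=\frac{\sigma^{1-\alpha}}{\Gamma(1+\alpha)}\int_0^t k_\sigma(x)\nu(t-x)\,dx,
\]
where
\[
k_\sigma(x)=\frac{x^\alpha-(x-\sigma)_+^\alpha}{\sigma x}\asymp\frac{x^{\alpha-1}}{\sigma+x}.
\]
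Moreover, $M_\sigma(t)\to\alpha^{-1}\Gamma(1-\alpha)\nu(t)$ as $\sigma\to0$, for almost every $t$.
\end{lemma}

We will use a standard consequence of the Remez inequality. If $J$ is an interval, $F\subset J$, $|F|\ge|J|/2$, and $P$ is a polynomial of degree at most $n$, then
\begin{equation}\label{remez}
\sup_J\big(|P|+|J|\,|P'|\big)\le \frac{C_n}{|J|}\int_F|P| .
\end{equation}

Put $\gamma_j=(1-\alpha)(2-\alpha)\cdots(j-\alpha)/j!\asymp(1+j)^{-\alpha}$. For $x,r>0$ and $n\ge1$, the Taylor remainder of $\kappa$ is
\[
R_n(x,r)=\kappa(x-r)-\sum_{j<n}\kappa^{(j)}(x)\frac{(-r)^j}{j!}=\kappa(x-r)-\kappa(x)\sum_{j<n}\gamma_j\Big(\frac rx\Big)^j .
\]

\begin{lemma}\label{taylor}
\emph{(i)} There is a constant $C_*$, depending only on $\alpha$, such that
\[
\int_0^\infty|R_n(x,r)|\,r^{\alpha-1-n}\,dr\le C_*x^{2\alpha-1-n},\qquad n\ge1,\ x>0.
\]
\emph{(ii)} Let $\int_0^t|\nu(t-x)|x^{\alpha-1-n}dx<\infty$. If $I^\alpha\nu$ agrees with a smooth function $\Phi$ on a set which has density one at $t$, then $\Phi^{(j)}(t)=\int_0^t\kappa^{(j)}(x)\nu(t-x)\,dx$ for $0\le j\le n$.
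\end{lemma}

\begin{proof}
(i) We have $R_n=\kappa(x)\sum_{j\ge n}\gamma_j(r/x)^j$ for $r<x$, and $R_n=-\kappa(x)\sum_{j<n}\gamma_j(r/x)^j$ for $r>x$. The integral therefore equals
\[
\kappa(x)x^{\alpha-n}\sum_{j\ge0}\frac{\gamma_j}{|j-n+\alpha|}.
\]
Since $(\gamma_j)\in\ell^{2/\alpha}$, H\"older's inequality bounds the sum independently of $n$.

(ii) Taylor's formula for $x\ge2\sigma$, and a term by term estimate for $x<2\sigma$, give
\[
\sigma^{-n-1}\int_0^\sigma|R_{n+1}(x,r)|\,dr\le Cx^{\alpha-1-n}\min\{1,\sigma/x\}.
\]
By dominated convergence, $r\mapsto I^\alpha\nu(t-r)$ differs by $o(\sigma^{n+1})$ in $L^1(0,\sigma)$ from the polynomial
\[
\sum_{j\le n}\frac{(-r)^j}{j!}\int_0^t\kappa^{(j)}(x)\nu(t-x)\,dx .
\]
By \eqref{remez}, this polynomial differs from the Taylor polynomial of $\Phi(t-r)$ by $o(\sigma^n)$, uniformly on $(0,\sigma)$. Hence the two are equal.
\end{proof}

The next lemma is a one-sided periodic version of the correction lemmas in \cite{BW,BH}.

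\begin{lemma}\label{corr}
Let $0<p<\frac{1-\alpha}{1+\alpha}$. There are $\vartheta\in(0,1)$, $\tau_0\in(0,\frac12)$ and $C_0\ge1$ with the following property. For each $\tau\in(0,\tau_0]$ there is a smooth $1$-periodic function $\psi_\tau\ge0$, not identically zero and supported in $(0,\tau)+\mathbb Z$, such that $F_\tau=D^\alpha\psi_\tau$ satisfies
\[
|F_\tau|\le C_0\tau^{-1-\alpha},\qquad \int_0^1|1+F_\tau|^p\,dt\le\vartheta .
\]
\end{lemma}

\begin{proof}
Put $q=1/(1+\alpha)$, so that $p<2q-1<q$, and put $\zeta(t)=\sum_{j\ge0}(t+j)^{-1-\alpha}$. On $(0,1)$ we have $\zeta(t)=t^{-1-\alpha}+O(1)$. Also $\big||1-x|^p-1\big|\le C\min\{x,x^p\}$ for $x\ge0$. The substitution $t=\lambda^qs$ and dominated convergence give
\[
\lim_{\lambda\downarrow0}\lambda^{-q}\int_0^1\big(|1-\lambda\zeta(t)|^p-1\big)dt=\int_0^\infty\big(|1-s^{-1-\alpha}|^p-1\big)ds .
\]
After the substitution $s=x^{-q}$ and an integration by parts, the right side becomes
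\[
p\int_1^\infty x^{-q}(x-1)^{p-1}dx-p\int_0^1x^{-q}(1-x)^{p-1}dx=p\,[B(q-p,p)-B(1-q,p)].
\]
This is negative, because $q-p>1-q$ and the beta function decreases in its first argument. Fix $\lambda>0$ with $\int_0^1|1-\lambda\zeta|^p<1$.

Take $0\le\xi\in C_c^\infty(0,1)$ with integral $\lambda\Gamma(1-\alpha)/\alpha$, and let $\psi_\tau(t)=\sum_{j\in\mathbb Z}\tau^{-1}\xi((t+j)/\tau)$. By \eqref{mar}, for $0<t<1$ and $\tau<\frac12$ we have $|F_\tau(t)|\le C_0(\tau+t)^{-1-\alpha}$, and $F_\tau(t)\to-\lambda\zeta(t)$ as $\tau\to0$. Since $p(1+\alpha)<1$, dominated convergence finishes the proof.
\end{proof}

\section{Main results}

We make the following standing assumption on \eqref{state}.

\medskip
\noindent(H1): The functions $f_0,f_1:[0,T]\times\mathbb R^2\to\mathbb R$ are continuous, and Lipschitz in $(y,y_h)$ uniformly in $t$. Moreover $f_1>0$, and $\bar u:[0,T]\to(0,1)$ is continuous.
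\medskip

A control is a measurable map $u:[0,T]\to[0,1]$. By the contraction principle, each control has a unique continuous state $y$. The state of $\bar u$ is denoted by $\bar y$.

\subsection{Unique continuation and controls with two values}

\begin{theorem}\label{ucp}
Let $v\in L^1(0,T)$ and $e=I^\alpha v$. Let $g$ be real analytic on $(T_1,T_2)\subset(0,T)$. Suppose that, for some $L\ge0$ and some open interval $I\subset(T_1,T_2)$,
\begin{equation}\label{oneside}
v\ge g-L|e|\quad\text{a.e. on } I .
\end{equation}
If $Z=\{t\in I: e(t)=0,\ v(t)=g(t)\}$ has positive measure, then $e=0$ and $v=g$ almost everywhere on $(T_1,\esssup Z)$.
\end{theorem}

\begin{proof}
Let $I'=(t_1,t_2)$ have its closure in $(T_1,T_2)$, and put
\[
\nu=(v-g)1_{I'},\qquad z=I^\alpha\nu,\qquad \Phi=-I^\alpha\big(v1_{(0,t_1)}+g1_{I'}\big).
\]
The function $\Phi$ is real analytic on $I'$. To see this near a given point, split the integral slightly to the left of that point and expand $g$ in a power series. We have
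\begin{equation}\label{split}
e=z-\Phi\quad\text{on } I'.
\end{equation}

In Steps 1--3 we take $I'\subset I$ and show that almost every $t\in Z\cap I'$ has a left neighborhood on which $e=\nu=0$. In these steps we move $t_1$ to the origin and restrict $e$ and $Z$ to $I'$. Put $m=|\nu|+|e|$. By \eqref{oneside},
\begin{equation}\label{sign}
|\nu|\le\nu+2L|e| .
\end{equation}
After removing a null set from $Z$, we may assume that $I^\alpha m(t)<\infty$ and $M_\sigma(t)\to0$ for every $t\in Z$. Here $M_\sigma$ is as in Lemma \ref{trunc}.

\medskip
\textbf{Step 1. \emph{The first singular moment is finite.}} Define
\[
N_\sigma(t)=1+\int_0^t\frac{m(t-x)}{(\sigma+x)^{2-\alpha}}\,dx,\qquad
W_\sigma(t)=1+\int_0^t\frac{x^{\alpha-1}}{\sigma+x}\,m(t-x)\,dx .
\]
Both are nonincreasing in $\sigma$, and $N_\sigma\le W_\sigma$. We claim that $N_0(t)<\infty$ for almost every $t\in Z$.

Suppose not. By Egorov's theorem there is a compact set $K\subset Z$ of positive measure on which
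\[
N_\sigma(t)\to\infty\quad\text{and}\quad|(t-\sigma,t)\setminus Z|/\sigma\to0
\]
uniformly as $\sigma\to0$. The estimates below are uniform for $t\in K$ and small $\sigma$.

Fix an integer $k$ and cut $(t-\sigma,t)$ into $k$ equal intervals $Q$. For small $\sigma$, the function $e$ vanishes on at least half of each $Q$, so
\[
\int_Q|e|\le\frac2{|Q|}\int_Q\int_Q|e(s)-e(s')|\,ds\,ds' .
\]
For $0<x\le\sigma$, the integral $\int_{t-\sigma}^{t-x}|\kappa(s+x-r)-\kappa(s-r)|\,ds$ is at most $Cx^\alpha$ if $r\ge t-2\sigma$, and at most $C\sigma x(t-r)^{\alpha-2}$ otherwise. Since $\Phi$ is Lipschitz near $K$, we obtain
\[
\int_{t-\sigma}^t|e|\le4\sup_{0<x\le\sigma/k}\int_{t-\sigma}^{t-x}|e(s+x)-e(s)|\,ds\le Ck^{-\alpha}\sigma^2N_\sigma(t).
\]
As $k$ is arbitrary,
\begin{equation}\label{small}
\int_{t-\sigma}^t|e|=o\big(\sigma^2N_\sigma(t)\big).
\end{equation}

The inequality $r(\sigma+x)\le(\sigma+r)(r+x)$ shows that $rN_r/(\sigma+r)\le W_\sigma$ for all $r>0$. For small $r_0$, a dyadic decomposition and \eqref{small} therefore give
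\[
\int_0^t\frac{x^{\alpha-1}}{\sigma+x}|e(t-x)|\,dx\le C(r_0)+C\sum_{r=2^{-j}r_0,\ j\ge0}\frac{r^{\alpha+1}N_r}{\sigma+r}\le C(r_0)+Cr_0^\alpha W_\sigma .
\]
Since $W_\sigma\to\infty$, the left side is $o(W_\sigma)$. By \eqref{sign} we have $m-(2L+1)|e|\le\nu\le m$. Hence Lemma \ref{trunc} yields
\begin{equation}\label{MW}
M_\sigma(t)\asymp\sigma^{1-\alpha}W_\sigma(t).
\end{equation}
In particular $M_\sigma(t)>0$. Differentiating the definition of $M_\sigma$, and using \eqref{split} and $e(t)=0$, we find
\begin{equation}\label{logder}
|\partial_\sigma\log M_\sigma(t)|\le\frac{C}{\sigma W_\sigma(t)}+\frac{|e(t-\sigma)|}{\sigma^{1+\alpha}M_\sigma(t)}\quad\text{for a.e. small }\sigma .
\end{equation}
By \eqref{small} and \eqref{MW}, the integral of the right side over $(\sigma/2,\sigma)$ tends to zero. Put $\beta=\frac12\min\{\alpha,1-\alpha\}$. Then there is $\sigma_0>0$ such that
\begin{equation}\label{slow}
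C^{-1}(r/\sigma)^\beta\le M_r(t)/M_\sigma(t)\le C(\sigma/r)^\beta,\qquad 0<r\le\sigma\le\sigma_0,\quad t\in K .
\end{equation}

It follows that, for $r\le\sigma$,
\[
\int_0^rm(t-x)\,dx\le CrM_r\le Cr(\sigma/r)^\beta\sigma^{1-\alpha}W_\sigma .
\]
So the range $x<\delta\sigma$ contributes at most $C\delta^{\alpha-\beta}W_\sigma$ to $W_\sigma$. Fix $\delta$ so that this is at most $W_\sigma/2$. On the remaining range the kernels of $W_\sigma$ and $N_\sigma$ are comparable. Therefore
\begin{equation}\label{MN}
M_\sigma(t)\asymp\sigma^{1-\alpha}N_\sigma(t).
\end{equation}

We now show that the right side of \eqref{logder} is integrable at $\sigma=0$ for almost every $t\in K$. The first term is integrable because \eqref{MW} and \eqref{slow} give $W_\sigma\ge c\,\sigma^{\alpha-1+\beta}$.

The second term vanishes when $t-\sigma\in K$. Let $t$ be a density point of $K$, and let $J=(d-w,d)$ be a component of $\mathbb R\setminus K$ to the left of $t$. If $J$ is close enough to $t$, then $w\le\rho:=t-d$. For $\rho\le\sigma\le2\rho$, a comparison of kernels gives $N_\rho(d)\le CN_\sigma(t)$. Applying \eqref{small}, \eqref{slow} and \eqref{MN} at $d\in K$, and then \eqref{MN} at $t$, we get
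\[
\int_J|e|\le Cw^{1+\alpha}M_w(d)\le Cw^{1+\alpha}\Big(\frac\rho w\Big)^\beta M_\rho(d)\le Cw^{1+\alpha}\Big(\frac\rho w\Big)^\beta M_\sigma(t).
\]
Thus the integral of the second term near $\sigma=0$ is at most a constant times the Marcinkiewicz sum
\[
\sum_{J:\ d+w\le t}\Big(\frac w{t-d}\Big)^{1+\alpha-\beta},
\]
taken over the bounded components $J$ of $\mathbb R\setminus K$. The integral of this sum over $t\in\mathbb R$ is $(\alpha-\beta)^{-1}\sum_J|J|<\infty$. So the sum is finite almost everywhere.

Consequently $\log M_\sigma(t)$ has a finite limit as $\sigma\to0$, for almost every $t\in K$. This contradicts $M_\sigma(t)\to0$ and proves the claim.

\medskip
\textbf{Step 2. \emph{All singular moments are finite.}} Let $Z_1$ be the set of points of $Z$ which are density points of $Z$ and at which $N_0<\infty$. It has full measure in $Z$. By Lemma \ref{taylor}(ii),
\begin{equation}\label{first}
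\Phi'(s)=\int_0^s\kappa'(x)\nu(s-x)\,dx,\qquad s\in Z_1 .
\end{equation}

Fix $t\in Z_1$ and $n\ge2$. For small $\sigma$ put $J=(t-\sigma,t)$ and
\[
A_\sigma=\sigma^n\Big(1+\int_0^t\frac{m(t-x)}{(\sigma+x)^{n+1-\alpha}}dx\Big).
\]
Let $\nu_0=\nu1_{(t-2\sigma,t)}$, $z_0=I^\alpha\nu_0$ and $\Phi_0=\Phi-I^\alpha(\nu1_{(0,t-2\sigma)})$. Then $e=z_0-\Phi_0$ on $J$, and
\[
\int_{t-2\sigma}^tm\le C\sigma^{1-\alpha}A_\sigma,\qquad\int_J|z_0|\le C\sigma A_\sigma,\qquad\sup_J|\Phi_0^{(n)}|\le C\sigma^{-n}A_\sigma .
\]
Since $\Phi_0=z_0$ on $Z\cap J$, we can apply \eqref{remez} to a Taylor polynomial of $\Phi_0$ of degree $n-1$. This gives
\begin{equation}\label{local}
\sup_J\big(|\Phi_0|+\sigma|\Phi_0'|\big)\le CA_\sigma,\qquad\int_J|e|\le C\sigma A_\sigma .
\end{equation}

For $s\in Z_1\cap(t-\sigma/2,t)$, the quantity $H(s)=\int_0^\infty|\nu_0(s-x)|x^{\alpha-2}dx$ is finite. Identity \eqref{first} also holds for the pair $(\Phi_0,\nu_0)$. Hence \eqref{sign} and \eqref{local} imply
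\[
H(s)\le\frac{CA_\sigma}\sigma+2L\int_0^{\sigma/2}|e(s-r)|r^{\alpha-2}dr .
\]
Because $e(s)=0$, we have $|e(s-r)|\le|z_0(s-r)-z_0(s)|+CrA_\sigma/\sigma$ for $r\le\sigma/2$. By Lemma \ref{taylor}(i) with $n=1$, the last integral is at most $C\sigma^\alpha(H(s)+A_\sigma/\sigma)$. So $H(s)\le CA_\sigma/\sigma$ for small $\sigma$.

Integrate this over $s\in Z_1\cap(t-\sigma/2,t)$. If $0<\delta<\frac14$ and $|J\setminus Z_1|\le\delta\sigma$, Fubini's theorem gives
\[
\int_{t-\sigma/2}^{t-\sigma/4}|\nu|\ \cdot\int_{\delta\sigma}^{\sigma/4}x^{\alpha-2}dx\le CA_\sigma .
\]
We may let $\delta\to0$ as $\sigma\to0$, and $x^{\alpha-2}$ is not integrable at zero. Together with the bound on $e$ in \eqref{local}, this shows that
\begin{equation}\label{gain}
\sigma^{\alpha-1}\int_{\sigma/4}^{\sigma/2}m(t-x)\,dx=o(A_\sigma).
\end{equation}

Let $a_j$ be the left side of \eqref{gain} for $\sigma=2^{-j}$, $j\ge0$. This sequence is bounded because $I^\alpha m(t)<\infty$. By \eqref{gain},
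\[
a_j\le o(1)\Big(2^{-jn}+\sum_{i\le j}2^{-(j-i)n}a_i+\sum_{i>j}2^{-(i-j)(1-\alpha)}a_i\Big).
\]
Put $\Lambda_k=\sup_j2^{(n-1)\min\{j,k\}}a_j<\infty$. The last display gives $2^{(n-1)\min\{j,k\}}a_j\le\frac12(1+\Lambda_k)$ for all $j\ge j_0$, where $j_0$ does not depend on $k$. Hence $\Lambda_k$ is bounded in $k$, and $a_j=O(2^{-(n-1)j})$. Since $n$ is arbitrary,
\begin{equation}\label{flat}
\int_0^tm(t-x)x^{-n}dx<\infty\quad\text{for all } n .
\end{equation}

\medskip
\textbf{Step 3. \emph{Vanishing to the left of $t$.}} We subtract Taylor polynomials from the kernel and use a weighted $L^1$ estimate, as in \cite{Saw,Seo}. Let $t\in Z_1$. Choose $r_0\in(0,t/2)$ such that $4LC_*r_0^\alpha\le1$ and the Taylor series of $\Phi$ at $t$ converges absolutely to $\Phi$ on $[t-2r_0,t]$. By \eqref{flat}, the numbers
\[
X_n=\int_0^{r_0}|e(t-x)|x^{\alpha-1-n}dx,\qquad Y_n=\int_0^{r_0}|\nu(t-x)|x^{\alpha-1-n}dx
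\]
are finite. In this step the constants do not depend on $n$.

By Lemma \ref{taylor}(ii),
\[
\Big|\int_0^t\nu(t-x)x^{\alpha-1-n}dx\Big|=\frac{\Gamma(\alpha)|\Phi^{(n)}(t)|}{\gamma_n\,n!}\le Cr_0^{-n}.
\]
So \eqref{sign} gives $Y_n\le Cr_0^{-n}+2LX_n$. The same lemma shows that, for almost every $r\in(0,r_0)$,
\[
e(t-r)=\int_0^tR_n(x,r)\nu(t-x)\,dx+O\big((r/2r_0)^n\big).
\]
Hence $X_n\le C_*r_0^\alpha Y_n+Cr_0^{-n}$ by Lemma \ref{taylor}(i). The choice of $r_0$ now gives $X_n+Y_n\le Cr_0^{-n}$. Letting $n\to\infty$, we obtain $e=\nu=0$ almost everywhere on $(t-r_0,t)$.

\medskip
\textbf{Step 4. \emph{Propagation.}} We return to the original time variable. For almost every $t\in Z$ there is $c\in[T_1,t)$ such that $e=0$ and $v=g$ almost everywhere on $(c,t)$. Take the least such $c$, and suppose that $c>T_1$.

Use \eqref{split} with $I'=(t_1,t)$, where $T_1<t_1<c$. The function
\[
\Psi(\zeta)=\frac1{\Gamma(\alpha)}\int_{t_1}^c(\zeta-r)^{\alpha-1}\nu(r)\,dr
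\]
is holomorphic on $\mathbb C\setminus(-\infty,c]$ and equals $\Phi$ on $(c,t)$. Hence it agrees with the holomorphic extension of $\Phi$ on a slit disc about $c$. As $\varepsilon\downarrow0$,
\[
\operatorname{Im}\Psi(s+i\varepsilon)\to-\frac{\sin\pi\alpha}{\Gamma(\alpha)}\int_s^c(r-s)^{\alpha-1}\nu(r)\,dr\quad\text{in } L^1(t_1,c).
\]
Since $\Phi$ is real, this limit vanishes on some interval $(c-\rho,c)$. Abel's integral operator is injective, so $\nu=0$ there. Then $z-\Phi$ is analytic on $(c-\rho,t)$ and vanishes on $(c,t)$, so $e=0$ on $(c-\rho,t)$. This contradicts the choice of $c$. Thus $c=T_1$ for almost every $t\in Z$, which proves the theorem.
\end{proof}

\begin{corollary}\label{cor}
Let $\varphi\in L^1(0,T)$ be real analytic and not identically zero, and let $0<\delta<1$. For every measurable $E\subset[0,T]$, the integral in \eqref{LY} is nonzero for almost every $t\in[0,T]$.
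\end{corollary}

\begin{proof}
Put $v=(\delta^{-1}1_E-1)\varphi$, and suppose that $I^\alpha v=0$ on a set of positive measure. A subset of positive measure lies in an open interval $I$ on which $\varphi$ has constant sign, and lies either in $E$ or in its complement. On this subset $v=g$, where $g=(\delta^{-1}-1)\varphi$ or $g=-\varphi$ respectively. Moreover, $v-g$ does not change sign on $I$.

Apply Theorem \ref{ucp} with $(T_1,T_2)=(0,T)$ to $(v,g)$ or to $(-v,-g)$. It gives $I^\alpha v=0$ and $v=g$ on some interval $(0,t_0)$. But then $g=v=0$ there, which is impossible.
\end{proof}

Put $T_0=T$ if $f_0,f_1$ do not depend on $y_h$, and $T_0=\min\{h,T\}$ otherwise.

\medskip
\noindent(H2): The functions $\bar u(t)$ and $b(t)=f_1(t,\bar y(t),\bar y(t-h))$ are real analytic on $(0,T_0)$.
\medskip

For example, (H2) holds for every $f_0$ allowed by (H1) when $\bar u$ and $f_1$ are constant.

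\begin{theorem}\label{two}
Assume \emph{(H1)} and \emph{(H2)}. For every control $u$, we have $0<u(t)<1$ at almost every $t\in[0,T_0]$ with $y(t)=\bar y(t)$. In particular, if $u$ takes only the values $0$ and $1$, then $y\ne\bar y$ almost everywhere on $[0,T_0]$.
\end{theorem}

\begin{proof}
Put $e=y-\bar y$ and $v=D^\alpha e$. By (H1) and the choice of $T_0$, there is $L$ such that
\[
|v-(u-\bar u)b|\le L|e|\quad\text{a.e. on }(0,T_0).
\]
So \eqref{oneside} holds with $g=-\bar ub<0$, and $v=g$ almost everywhere on $\{e=0,\ u=0\}\cap(0,T_0)$. If this set had positive measure, Theorem \ref{ucp} would give $e=0$ and $v=g$ on some interval $(0,t_0)$. This is impossible, since $e=0$ on $(0,t_0)$ forces $v=0$ there. The set $\{e=0,\ u=1\}$ is treated in the same way, with $-e$ in place of $e$ and $g=-(1-\bar u)b$.
\end{proof}

\subsection{Controls with three or more values}

\begin{theorem}\label{three}
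Assume \emph{(H1)}, and let $\varepsilon>0$.
\begin{enumerate}
\item[(a)] For every $\omega\in(0,1)$ there are a control $u$ with values in $\{0,\omega,1\}$ and a compact set $K$ of positive measure such that $\|y-\bar y\|_\infty<\varepsilon$, $y=\bar y$ on $K$, and $u=\omega$ almost everywhere on $K$.
\item[(b)] Let $0<p<\frac{1-\alpha}{1+\alpha}$. For every sufficiently large $N$ there is a control with values in $\{0,\frac1N,\dots,1\}$ such that $\|y-\bar y\|_\infty<\varepsilon$ and $|\{y\ne\bar y\}|\le CN^{-p}$. The constant $C$ and the threshold for $N$ depend only on $\alpha$, $p$, $T$ and $\min\bar u(1-\bar u)$.
\item[(c)] Let $f_0=0$, $f_1=1$, $\bar u=\frac12$, and let $N$ be odd. Every control with values in $\{0,\frac1N,\dots,1\}$ satisfies $|\{y\ne\bar y\}|\ge c\,TN^{-1/(1+\alpha)}$, where $c=c(\alpha)>0$.
\end{enumerate}
\end{theorem}

Part (a), with $f_0=0$, $f_1=1$ and a constant $\bar u\ne\omega$, also shows that \eqref{oneside} cannot be omitted from Theorem \ref{ucp}.

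The proof uses two lemmas. For $e\in C_c^\infty(0,T)$, put $y=\bar y+e$ and
\[
u[e](t)=\frac{D^\alpha\bar y(t)+D^\alpha e(t)-f_0(t,y(t),y(t-h))}{f_1(t,y(t),y(t-h))}.
\]
This function is continuous. We call $e$ \emph{admissible} if $0<u[e]<1$ on $[0,T]$. In that case $u[e]$ is a control with state $\bar y+e$.

\begin{lemma}\label{ins}
Let $e\in C_c^\infty(0,T)$ and $\delta>0$. Let $Q_i\subset(0,T)$ be finitely many disjoint open intervals, let $\chi_i\in C_c(Q_i)$, and let $\psi_i$ be smooth and $1$-periodic. There are $\tilde\chi_i\in C_c^\infty(Q_i)$ such that, for all large $k$, the function $e'(t)=e(t)+k^{-\alpha}\sum_i\tilde\chi_i(t)\psi_i(kt)$ satisfies
\[
\|e'-e\|_\infty<\delta,\qquad\Big\|u[e']-u[e]-\sum_i\chi_i\,(D^\alpha\psi_i)(k\,\cdot)\Big\|_\infty<\delta .
\]
\end{lemma}

\begin{proof}
Choose $\tilde\chi_i$ uniformly close to $\chi_i(t)f_1(t,y(t),y(t-h))$. By \eqref{mar}, the difference between $D^\alpha[k^{-\alpha}\tilde\chi_i\psi_i(k\,\cdot)]$ and $\tilde\chi_i\,(D^\alpha\psi_i)(k\,\cdot)$ is
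\[
\frac{\alpha k^{-\alpha}}{\Gamma(1-\alpha)}\int_0^\infty\frac{\tilde\chi_i(t)-\tilde\chi_i(t-r)}{r^{1+\alpha}}\,\psi_i(k(t-r))\,dr=O(k^{-\alpha}),
\]
uniformly on $\mathbb R$. Since $\|e'-e\|_\infty=O(k^{-\alpha})$, the values of $f_0$ and $f_1$ also change by $O(k^{-\alpha})$.
\end{proof}

We refer to this operation as \emph{inserting} the functions $\chi_i(t)(D^\alpha\psi_i)(kt)$. Inside $Q_i$, it leaves $e$ unchanged wherever $\psi_i(kt)=0$. Outside the intervals $Q_i$, it leaves $e$ unchanged and changes the control by an arbitrarily small amount.

\begin{lemma}\label{iter}
Let $0<p<\frac{1-\alpha}{1+\alpha}$ and $0<r\le\frac12$. Let $e_0$ be admissible and vanish on a finite union $K_0\subset[0,T]$ of disjoint closed intervals. Let $\omega:K_0\to[r,1-r]$ be constant on each of these intervals. For every $\varepsilon>0$ there are a control $u$ and a compact set $K\subset K_0$ such that
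\[
y=\bar y\ \text{ on } K,\qquad u=\omega\ \text{ a.e. on } K,\qquad u\in\{0,1\}\ \text{ a.e. off } K,\qquad\|y-\bar y-e_0\|_\infty<\varepsilon,
\]
and
\[
|K_0\setminus K|\le C(\alpha,p)\,r^{-p}\int_{K_0}|u[e_0]-\omega|^p\,dt+\varepsilon .
\]
\end{lemma}

\begin{proof}
We construct admissible functions $e_n$ and decreasing finite unions $K_n$ of closed intervals, with $e_n=0$ on $K_n$. Write
\[
u_n=u[e_n],\qquad x_n=u_n-\omega\ \text{ on } K_n,\qquad P_n=\int_{K_n}|x_n|^p,\qquad S_n=\int_{[0,T]\setminus K_n}u_n(1-u_n).
\]
Let $\delta_n>0$ be given. The passage from $n$ to $n+1$ consists of Steps 1 and 2 below. In each of them we first take a fine partition into intervals $Q$. Then we take cutoffs $0\le\chi_Q\le1$, supported in the interior of $Q$ and equal to one on nearly all of $Q$. Finally we apply Lemma \ref{ins} with $\delta$ small and $k$ large.

\medskip
\textbf{Step 1. \emph{Correction on $K_n$.}} Partition $K_n$ into intervals $Q$ on which $x_n$ is close to a constant $x_Q$. With the constants of Lemma \ref{corr}, put
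\[
\tau_Q=(4C_0|x_Q|/r)^{1/(1+\alpha)}.
\]
If $\tau_Q>\tau_0$, discard $Q$. If $\tau_Q=0$, keep $Q$ and insert nothing there. Otherwise insert $x_Q\chi_Q(t)F_{\tau_Q}(kt)$, and discard the points of $Q$ with $kt\in(0,\tau_Q)+\mathbb Z$. The closed intervals that remain form $K_{n+1}$, and the new function $e$ vanishes on them.

If $\tau_Q\le\tau_0$, both $|x_Q|$ and the modulus of the inserted function are at most $r/4$. So the new control differs from $\omega$ on $Q$ by at most $r/2$ plus an arbitrarily small error. Thus admissibility is preserved.

As $k\to\infty$, the discarded fraction of $Q$ tends to a number which is at most
\[
\min\{1,\tau_Q/\tau_0\}\le C(|x_Q|/r)^p .
\]
By Lemma \ref{corr}, the mean of $|x_Q(1+F_{\tau_Q})|^p$ over a period is at most $\vartheta|x_Q|^p$.

\medskip
\textbf{Step 2. \emph{Switching off $K_{n+1}$.}} Choose a small $\eta>0$ such that the current control lies in $(2\eta,1-2\eta)$. Partition $[0,T]\setminus K_{n+1}$ into intervals $Q$ on which this control is within $\eta/2$ of one of its values $u_Q$. Take a smooth $1$-periodic function $G_Q$ with mean $u_Q$ and values in $[\eta,1-\eta]$, which is within $O(\eta)$ of an indicator function in $L^1(0,1)$. Insert $\chi_Q(t)(G_Q(kt)-u_Q)$.

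This preserves admissibility and does not change $e$ on $K_{n+1}$. The mean of $G_Q(1-G_Q)$ is $O(\eta)$, and the mean of $|G_Q-u_Q|$ is $2u_Q(1-u_Q)+O(\eta)$. Call the result $e_{n+1}$.

\medskip
\textbf{Step 3. \emph{Convergence.}} By Steps 1 and 2, we can arrange that
\begin{equation}\label{rec}
\begin{gathered}
P_{n+1}\le\vartheta P_n+\delta_n,\qquad |K_n\setminus K_{n+1}|\le Cr^{-p}P_n+\delta_n,\qquad S_{n+1}\le\delta_n,\qquad\|e_{n+1}-e_n\|_\infty\le\delta_n,\\
\|u_{n+1}-u_n\|_{L^1}\le P_n+P_{n+1}+|K_n\setminus K_{n+1}|+2S_n+\delta_n .
\end{gathered}
\end{equation}
For the last inequality, split $[0,T]$ into $K_{n+1}$, $K_n\setminus K_{n+1}$ and $[0,T]\setminus K_n$, and use $|x|\le|x|^p$ for $|x|\le1$.

Take $\sum\delta_n$ small. Then $\sum P_n\le(P_0+\sum\delta_n)/(1-\vartheta)$. Hence $e_n\to e$ uniformly and $u_n\to u$ in $L^1$. Passing to the limit in the integral form of \eqref{state} shows that $u$ has the state $\bar y+e$. The assertions follow from \eqref{rec} with $K=\bigcap_nK_n$.
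\end{proof}

\begin{proof}[Proof of Theorem \ref{three}]
(a) Fix an exponent $p$ as in Lemma \ref{corr}. Choose $r$ with $\bar u(T/2),\omega\in(r,1-r)$. Let $F=F_{\tau_0}$ and $s_0\in(\tau_0,1)$. Then $\psi_{\tau_0}$ vanishes near $s_0$, and $F(s_0)<0$ by \eqref{mar}.

Suppose that an admissible $e$ vanishes near a point $t_*\in(0,T)$ with $u[e](t_*)\in(r,1-r)$. Let $|\lambda|\le r/(2\|F\|_\infty)$, and insert $\lambda\chi(t)F(kt)$, where $\chi$ is a cutoff on a small neighborhood of $t_*$. The result is admissible. It vanishes near the points of this neighborhood with $kt\in s_0+\mathbb Z$. At those points where also $\chi=1$, its control is as close as we wish to $u[e](t_*)+\lambda F(s_0)$.

Start with $e=0$ and $t_*=T/2$, and let $\eta>0$. Finitely many such insertions give an admissible $e_0$, of arbitrarily small norm, and a nondegenerate closed interval $K_0$ on which $e_0=0$ and $|u[e_0]-\omega|<\eta$. Choose $\eta$ so that $C(\alpha,p)r^{-p}\eta^p<\frac12$, and apply Lemma \ref{iter} with a tolerance smaller than $\min\{\varepsilon,|K_0|\}/2$.

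(b) Let $r=\frac12\min\bar u(1-\bar u)$ and $N\ge1/r$. Choose $K_0$ with $|[0,T]\setminus K_0|\le1/N$, together with a locally constant function $\omega$ on $K_0$ which has values in $N^{-1}\mathbb Z$ and satisfies $|\bar u-\omega|\le1/N$. Apply Lemma \ref{iter} with $e_0=0$ and tolerance $\min\{\varepsilon,1/N\}$.

(c) Here $e=y-\bar y=I^\alpha v$ with $\frac1{2N}\le|v|\le\frac12$. Let $G=\{e\ne0\}$. Since $e$ is $\alpha$-H\"older, we have $|e|\le Cw^\alpha$ on a component of $G$ with endpoints $d-w$ and $d$. By Lemma \ref{trunc}, for almost every $t\in[0,T]\setminus G$,
\[
\frac1{2N}\le|v(t)|\le C\sum_{d<t}\Big(\frac w{t-d}\Big)^{1+\alpha}.
\]
Integrate over those $t\notin G$ which lie in none of the intervals $[d,d+\lambda w]$. This gives
\[
T-(1+\lambda)|G|\le CN\lambda^{-\alpha}|G|.
\]
Now take $\lambda=N^{1/(1+\alpha)}$.
\end{proof}

The exponents in (b) and (c) differ, and we do not determine the optimal one.

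\subsection{Controls with two values and a delayed observation}

The running cost in \cite{GAM} depends on both $y(t)$ and $y(t-h)$. Functions of this pair behave differently from $y(t)$ alone, because $u(t)+u(t-h)$ can take three values when $u$ takes two.

\begin{theorem}\label{delay}
Let $f_0=0$, $f_1=1$, $\bar u\equiv\theta\in(0,1)$ and $0<h<T$. There is a control with values in $\{0,1\}$ such that
\[
y(t)+y(t-h)=\bar y(t)+\bar y(t-h)
\]
on a compact subset of $(h,T)$ of positive measure.
\end{theorem}

\begin{proof}
Fix $p$ as in Lemma \ref{corr} and an open interval $I\subset(h,T)$ of length less than $h$. For $u=u[e]=\theta+D^\alpha e$ and $t\in I$, put
\[
x(t)=\tfrac12\big(u(t)+u(t-h)-1\big),\qquad d(t)=\tfrac12\big(u(t)-u(t-h)\big),\qquad z(t)=e(t)+e(t-h).
\]
Admissibility on $I\cup(I-h)$ means that $|x|+|d|<\frac12$ on $I$.

Let $\xi\in C_c^\infty(I)$ be an increment $e'-e$ from Lemma \ref{ins}. We call the addition of $\xi(t)+\xi(t+h)$ to $e$ an \emph{even} insertion, and the addition of $\xi(t)-\xi(t+h)$ an \emph{odd} one. The operator \eqref{mar} commutes with shifts, and the estimate in the proof of Lemma \ref{ins} is uniform on $\mathbb R$. Hence, up to arbitrarily small uniform errors on $I$, an even insertion adds the inserted function to $x$ and preserves $d$, while an odd one adds it to $d$ and preserves $x$. An even insertion changes $z$ by exactly $2\xi$. An odd one does not change $z$.

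At $e=0$ we have $x=\theta-\frac12$ and $d=0$. Let $0<\eta<\frac14$. Even insertions, made as in the proof of Theorem \ref{three}(a), give an admissible $e_0$ and a nondegenerate closed interval $K_0\subset I$ on which $z=0$, $|x|<\eta$ and $|d|<\eta$.

Put $r_n=(n+3)^{-2}$, and note that $r_n/2<r_{n+1}$. We construct admissible $e_n$ and decreasing finite unions $K_n$ of closed intervals such that
\begin{equation}\label{inv}
z_n=0\ \text{ and }\ |d_n|<\tfrac12-r_n\ \text{ on } K_n,\qquad\int_{K_n}\big(\tfrac12-|d_n|\big)\le5Tr_n .
\end{equation}
This holds for $n=0$. Each stage consists of three operations.

First, apply Step 1 of Lemma \ref{iter} to $x_n$, using even insertions and $r=r_n$. This defines $K_{n+1}$, on which $z=0$. On the intervals with $\tau_Q\le\tau_0$ we obtain $|x|<r_{n+1}$. By \eqref{inv}, admissibility is preserved.

Second, apply Step 2 of that lemma to $d$ on the set $K_{n+1}$, using odd insertions and the range $(-\frac12+r_{n+1},\frac12-r_{n+1})$ in place of $(0,1)$. This preserves admissibility, since $|x|<r_{n+1}$ on $K_{n+1}$. It also gives \eqref{inv} for $n+1$. Up to an arbitrarily small error, it changes $d$ in $L^1$ by at most $2\int_{K_n}(\frac12-|d_n|)\le10Tr_n$.

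Third, apply Step 2 in its original form outside $K_{n+1}\cup(K_{n+1}-h)$. This does not change $z$ on $K_{n+1}$.

Define $S_n$ by integrating over the complement of $K_n\cup(K_n-h)$. Then the first line of \eqref{rec} holds with $r=r_n$, and
\[
\|u_{n+1}-u_n\|_{L^1}\le C\big(P_n+P_{n+1}+|K_n\setminus K_{n+1}|+S_n+r_n+\delta_n\big).
\]
For small enough $\delta_n$ we have $P_n\le(\frac{1+\vartheta}2)^n\eta^p|K_0|$. Hence $K=\bigcap_n K_n$ satisfies
\[
|K_0\setminus K|\le C\sum_nr_n^{-p}P_n+\sum_n\delta_n\le C(\alpha,p)\,\eta^p|K_0|+\sum_n\delta_n<|K_0|,
\]
provided that $\eta$, and then the $\delta_n$, are small. Since $\sum r_n<\infty$, the controls $u_n$ converge in $L^1$, and the $e_n$ converge uniformly.

In the limit, $z=0$ on $K$. Moreover $x=0$ and $|d|=\frac12$ almost everywhere on $K$, so $\{u(t),u(t-h)\}=\{0,1\}$ there. Outside $K\cup(K-h)$ we have $u\in\{0,1\}$ almost everywhere, because $S_n\to0$.
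\end{proof}

\section{Examples}

\begin{example}
The system in the example of \cite{GAM} is
\[
{}^C\!D^{1/2}y_1(t)=y_2(t-\tfrac12)-u(t),\qquad{}^C\!D^{1/2}y_2(t)=-u(t),\qquad t\in[0,2],
\]
with zero history and $u\in[0,1]$. Let $\bar u:[0,2]\to(0,1)$ be analytic. Theorem \ref{two} applies to the second equation with $T_0=2$. So the state of any bang-bang control differs from $(\bar y_1,\bar y_2)$ at almost every time.
\end{example}

\begin{example}
Let $0<\alpha<\frac12$ and $\bar u\equiv\theta\in(0,1)$, and consider
\[
{}^C\!D^\alpha y_1(t)=u(t),\qquad{}^C\!D^\alpha y_2(t)=y_1(t)+y_1(t-h),
\]
with zero history. Then $y_2(t)=I^{2\alpha}u(t)+I^{2\alpha}u(t-h)$. We apply our results with order $2\alpha$. For $h=0$, Corollary \ref{cor} shows that every bang-bang control gives $y_2\ne\bar y_2$ almost everywhere. For each $h\in(0,T)$, however small, Theorem \ref{delay} provides a bang-bang control with $y_2=\bar y_2$ on a set of positive measure.
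\end{example}

\begin{example}\label{sharp}
In Theorem \ref{two} one cannot replace $T_0$ by $T$, even for smooth $f_0$ and constant $\bar u$ and $f_1$. Let $T=2h$ and $Y(t)=t^\alpha/(2\Gamma(1+\alpha))$. Put $y=\chi Y$, where $\chi$ is smooth, equal to one on $[0,\frac54h]$ and equal to zero on $[\frac32h,2h]$. The function $D^\alpha y-\frac12$ is smooth and vanishes on $[0,\frac54h]$. Hence there is $F\in C_c^\infty(\mathbb R)$, vanishing near zero, with
\[
F(Y(s))=D^\alpha y(s+h)-\tfrac12,\qquad0\le s\le h .
\]
Consider the equation
\[
{}^C\!D^\alpha y(t)=F(y(t-h))+u(t)-\tfrac12
\]
with zero history. The control $\bar u\equiv\frac12$ has the state $\bar y=0$, and the control $u\equiv1$ has the state $y$. These states agree on the whole interval $[\frac32h,2h]$. The function $F$ is not analytic, and we do not know whether Theorem \ref{two} extends past $t=h$ for linear scalar equations with constant coefficients.
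\end{example}

\begin{thebibliography}{99}
\bibitem{GAM} J. J. Gasimov, J. A. Asadzade, N. I. Mahmudov, Pontryagin maximum principle for fractional delay differential equations and controlled weakly singular Volterra delay integral equations, arXiv:2309.14007.
\bibitem{LY} P. Lin, J. Yong, Controlled singular Volterra integral equations and Pontryagin maximum principle, SIAM J. Control Optim. 58 (2020); arXiv:1712.05911.
\bibitem{Gom} M. Gomoyunov, Sensitivity analysis of value functional of fractional optimal control problem with application to construction of optimal feedback control, arXiv:2210.06053.
\bibitem{RS} D. Raghavan, S. Nagarajan, Properties of relaxed trajectories of non-linear fractional impulsive control systems, arXiv:2004.11188.
\bibitem{Riesz} M. Riesz, Int\'egrales de Riemann--Liouville et potentiels, Acta Sci. Math. (Szeged) 9 (1938).
\bibitem{Havin} V. P. Havin, The uncertainty principle for one-dimensional M. Riesz potentials, Dokl. Akad. Nauk SSSR 264 (1982).
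\bibitem{BH} D. B. Beliaev, V. P. Havin, On the uncertainty principle for M. Riesz potentials, Ark. Mat. 39 (2001).
\bibitem{BW} J. Bourgain, T. Wolff, A remark on gradients of harmonic functions in dimension $\ge3$, Colloq. Math. 60/61 (1990).
\bibitem{Iz} K. Izyurov, On one uniqueness theorem for M. Riesz potentials, arXiv:0712.2006.
\bibitem{FF} M. M. Fall, V. Felli, Unique continuation property and local asymptotics of solutions to fractional elliptic equations, Comm. Partial Differential Equations 39 (2014).
\bibitem{GRSU} T. Ghosh, A. R\"uland, M. Salo, G. Uhlmann, Uniqueness and reconstruction for the fractional Calder\'on problem with a single measurement, J. Funct. Anal. 279 (2020).
\bibitem{Pr} H. Prasad, Strong unique continuation for fractional Schr\"odinger operators, arXiv:2608.30232.
\bibitem{SKM} S. G. Samko, A. A. Kilbas, O. I. Marichev, Fractional Integrals and Derivatives: Theory and Applications, Gordon and Breach, 1993.
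\bibitem{Saw} E. T. Sawyer, Unique continuation for Schr\"odinger operators in dimension three or less, Ann. Inst. Fourier 34 (1984).
\bibitem{Seo} I. Seo, On unique continuation for Schr\"odinger operators of fractional and higher orders, Math. Nachr. 287 (2014).
\end{thebibliography}
\end{document}
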